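# Secure Summation with Erasable Logs: What Dropouts Cost over a Mixnet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixnet lets a server add up private $\ell$-bit vectors in one round, even if only two clients are honest. Each client then has to send about $\ell/2$ separate messages, and a client that stops halfway destroys the sum. We ask whether such dropouts can be survived more cheaply than by starting over, and show that the answer depends on how long the mixnet holds messages. If it releases a single batch, a client can keep a recovery log and later erase it by sending further messages. Polynomially many dropouts then cost a constant factor with unconditional privacy, and 132 extra messages with a 128-bit pseudorandom generator. If the mixnet releases messages quickly, then $t+1$ repetitions are optimal for $t$ dropouts, including the leading constant. Finally, no protocol can fully protect the client that drops out. Limiting its risk of exposure to a small $p$ takes $(1+o(1))\,\ell/(p\log(1/p))$ sending steps, and our protocol attains this bound.

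## 1 Introduction

Many statistics, and every step of distributed gradient descent, are sums of vectors held by different clients. The protocol S5 of Hartmann and West [1] computes such sums with very little trust. Each client hides its $\ell$-bit summand under $K=\ell/2$ noise vectors and sends the seeds of these vectors one by one through a mixnet. The server can remove the total noise, but cannot tell whose noise is whose.

For 1000 coordinates of 32 bits, this means 16,000 messages per client. If one connection breaks partway, the server is left with a random vector.

**Previous work.** Hartmann and West handle a dropout by restarting, and name this as a limitation. Guarding against $t$ dropouts thus takes $t+1$ runs. Aggregation protocols that recover from dropouts use further rounds and keys shared among clients [7–10], which is what S5 set out to avoid.

A one-round remedy may look impossible. To discard the noise of a client that dropped out, the server must recognize it. But a client that finishes has sent everything it would have sent before dropping out, and its noise must stay unrecognizable.

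**Contributions.** The way out is that a larger multiset can say less than a smaller one. A client can record a value by sending all labels from a public list except a few, and erase it by sending the rest. We use this to build *Logged S5*. We then prove lower bounds, valid for all one-round protocols, that mark the limits of the approach.

**Summary of results.** Clients send at most one message per step, and up to all but two may collude with the server.

- With a single batch and a pseudorandom generator (PRG) with $\lambda$-bit keys, any number of dropouts costs $\lambda+O(\log\lambda)$ extra messages (Thm. 1).
- With a single batch and no computational assumption, $O(\ell)$ messages suffice for polynomially many clients, any number of which may drop out (Thm. 2). Restarting needs $\Theta(t\ell)$.
- A client that stops at an unlucky moment has its summand exposed. The optimal number of steps for exposure probability $p$ is $(1+o(1))\,\ell/(p\log(1/p))$, as first $\ell\to\infty$ and then $p\to0$ (Thms. 2 and 3).
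- If the mixnet releases a batch every $w=o(\ell)$ steps, restarting is optimal up to a factor $1+o(1)$ (Thm. 4).

**Organization of the paper.** Sec. 2 reviews related work and Sec. 3 fixes the model. The protocols are described in Sec. 4 and analyzed in Sec. 5. Sec. 6 proves the lower bounds. Secs. 7 and 8 give limitations and conclusions.

## 2 Related Work

Summation from anonymous additive shares goes back to Ishai et al. [2]. Balle et al. [3] and Ghazi et al. [4] sharpened its analysis. A counting argument in [4] shows that two honest clients need about $\ell/2$ messages each for statistical privacy, even without dropouts. Gascón et al. [5] lower the cost under coding assumptions, and Ghazi et al. [6] allow imperfect mixing. To our knowledge, none of these works recovers a sum when only part of a client's messages is delivered.

Dropouts are well studied for non-anonymous channels [7–10]. There one round cannot suffice, as Zhao and Sun [9] point out: the server could decode with and without a given client. Over a mixnet, the server does not know which messages to leave out. Thm. 3 measures how much of this attack remains.

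Several of our ideas come from other areas. Logging before acting is standard in databases [11]. Hiding data among extra messages is the idea of Rivest's chaffing [12]. Updating a memory that only grows is the subject of write-once codes [13] and history-independent storage [14]. The proof of Thm. 3 is in the spirit of Cleve [15], and a secret random commit time is used for partial fairness by Gordon and Katz [16]. The factor $t+1$ in Thm. 4 echoes the round bound for agreement [17]. The subset sum hashing lemma is due to Impagliazzo and Naor [18].

## 3 Problem Definition

There are $N\ge2$ clients. Client $i$ knows its index and holds $s_i\in G=\mathbb Z_{2^m}^d$. We put $\ell=dm\ge 2$ and take logarithms to base 2. All parties have access to public randomness.

A protocol has $T$ *steps*. Using its summand and private coins, each client prepares a list of $T$ entries, each a message or a blank. It hands one entry per step to the mixnet and receives nothing. Without blanks, $T$ is the number of messages per client.

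A mixnet with *period* $w$ releases the multiset of messages it holds after steps $w,2w,\dots$ and after step $T$. A *single batch* means $w\ge T$, which is the usual shuffle model. The case $w=1$ is the parallel shuffle model of [3].

A *dropout pattern* is a vector $c\in\{0,\dots,T\}^N$, fixed independently of all coins and not told to the server. Client $i$ hands over only its first $c_i$ entries. It is a *survivor* if $c_i=T$, and a *dropout* otherwise.

**Goal.** The server outputs a set $S$ and a value $y$. The output is *correct* if $S$ contains all survivors and $y=\sum_{i\in S}s_i$. A protocol is *$t$-tolerant with error $\delta$* if the output is correct with probability at least $1-\delta$, for all summands and all patterns with at most $t$ dropouts.

**Adversarial model.** The server controls all clients outside an honest set $H$. It knows their messages, so its *view* consists of the public randomness and the batches restricted to $H$. Honest clients receive nothing, so active deviations do not affect this view.

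**Definition 1.** A protocol is *$\varepsilon$-private with exposure $p$* if, for every $H$ and every tolerated pattern, there are a simulator and a random partition of $H$ into *counted*, *excluded* and *exposed* clients such that:

1. The law of the partition does not depend on the summands. Survivors are always counted, and each client is exposed with probability at most $p$.
2. The simulator receives the partition, the sum of the counted summands, and the exposed summands. For all summands, its output is within statistical distance $\varepsilon$ of the view.

For *computational* privacy, statistical distance is replaced by the advantage of efficient distinguishers.

Exposure 1 therefore protects only the survivors. As with any exact sum, a counted client is protected only if a second honest client is counted too.

## 4 Proposed Solution: Logged S5

In this section the mixnet releases a single batch. Every message states its type.

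### 4.1 Erasable Registers

Let $1\le k<n$. An *$(n,k)$-register* holds one of at most $\binom nk$ values. It has a public name, which includes its owner's index. We encode the values $v$ as $k$-subsets $Z(v)\subset\{1,\dots,n\}$ in lexicographic order.

- To **write** $v$, send $(\text{name},j)$ for every $j\notin Z(v)$.
- To **erase** $v$, send $(\text{name},j)$ for every $j\in Z(v)$.

The server calls the register *unwritten*, *readable* or *closed* according to whether it has received fewer than, exactly, or more than $n-k$ of these messages. A readable register reveals $v$. A fully erased register contributes a fixed multiset, so it reveals nothing, even to an unbounded server.

### 4.2 Protocol

**Main idea.** A client logs how to undo its noise, sends the noise, sends its noisy summand, and erases the log.

As in S5, a public generator RNG maps seeds to $G$. We model it as a random function. Let $\binom nk\ge2^\lambda$ and $D\ge1$. Client $i$ proceeds as follows.

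1. Sample a $\lambda$-bit key and write it to an $(n,k)$-register.
2. Expand the key with the PRG into seeds $R_{i1},\dots,R_{iK}$ and send them. Let $r_i=\sum_j\mathrm{RNG}(R_{ij})$.
3. Wait for a uniformly random number of steps in $\{0,\dots,D-1\}$.
4. Send the *commit message* $(i,\ s_i+r_i)$.
5. Erase the register.

The list is padded with blanks to length $T=K+n+D$.

The server takes $S$ to be the set of clients whose commit message arrived. For each $i\notin S$ with a readable register, it recomputes the seeds of $i$ and deletes those it finds in the batch. It then subtracts the noise of the remaining seeds from the sum of the committed vectors.

### 4.3 Removing the Pseudorandom Generator

Without a PRG, the log has to describe all the noise. It must also let the server decide whether a dropout's last seed was sent. Logging $\Theta(\ell)$ recognizable seeds in full would cost a logarithmic factor. We avoid this by announcing only the *next* seed, in a memory that can be overwritten.

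**Dials.** A *dial* is a name under which a client sends increments from $\mathbb Z_q$. Its value is their sum, so one message overwrites it. It is erased by sending further increments until each residue has been sent exactly $B$ times.

**Protocol.** Let $K=3\ell$, $q=\lceil\sqrt\ell\,\rceil$, $B=\lceil2K/q\rceil$ and $\binom nk\ge2^\ell$. The public randomness consists of uniform $g_1,\dots,g_K\in G$.

Client $i$ has $z$ dials. For each it samples $K$ uniform increments, conditioned on no residue occurring more than $B$ times. The *tag* $\nu_{ij}\in\mathbb Z_q^z$ is the vector of dial values after $j$ increments. The client also samples a uniform $u_i\in\{0,1\}^K$ and sets $r_i=\sum_ju_{ij}g_j$. It then proceeds as follows.

1. Write $r_i$ to an $(n,k)$-register, the *mask register*.
2. Write $u_i$ to a $(2K,K)$-register, the *bit register*.
3. For $j=1,\dots,K$: send the $j$-th increment of each dial, and then the anonymous seed $(j,\nu_{ij},u_{ij})$.
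4. Erase the bit register, and then the dials.
5. Wait for a uniformly random number of steps in $\{0,\dots,D-1\}$.
6. Send the commit message $(i,\ s_i+r_i)$.
7. Erase the mask register.

This fits into $T=3K+zqB+n+D\le(9+7z)\ell+n+D$ steps.

**Recovery.** Again $S$ is the set of committed clients. For each $i\notin S$, the server computes the noise $\rho_i$ that $i$ has delivered, using the state of its bit register.

- *Unwritten.* No seed was sent, so $\rho_i=0$.
- *Closed.* All seeds were sent, so $\rho_i=r_i$. The mask register is readable, because $i$ has not committed.
- *Readable.* The server reads $u_i$ and counts $jz+j'$ dial messages of $i$, where $0\le j'<z$. If $j'>0$ or $j=0$, exactly $j$ seeds were sent. Otherwise the first $j-1$ were sent and the $j$-th is in doubt. The dials then show $\nu_{ij}$, and the server regards this seed as sent if $(j,\nu_{ij},u_{ij})$ is in the batch. It obtains $\rho_i$ by adding the noise of the seeds sent.

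The output is
$$y=\sum_{i\in S}(s_i+r_i)\;-\sum_{\text{seeds }(j,\nu,u)}u\,g_j\;+\;\sum_{i\notin S}\rho_i ,$$
where seeds are counted with multiplicity.

### 4.4 Computation and Communication Cost

Both protocols run in polynomial time. Take $d=1000$ and $m=32$, as in the experiments of [1], with $\lambda=128$ and $\sigma=40$ in Thm. 1 below. Since $\binom{2K}K\ge4^K/(2\sqrt K)$, it suffices to use $K=16{,}044$ seeds.

Since $\binom{132}{66}>2^{128}$, the log adds 132 short messages. This is less than 1%, whatever the number of dropouts. Even with no waiting, only 66 of the 16,177 stopping points expose a dropout.

In the protocol of Sec. 4.3, suppose that $z$ and $n/\ell$ are bounded and $N\le\ell^{O(1)}$. Then every message except the commit has $O(\log\ell)$ bits. A client sends $O(\ell\log\ell)$ bits, the same order as in S5.

## 5 Correctness and Privacy Guarantee

### 5.1 Overview

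**Theorem 1.** *Let $\binom{2K}K\ge2^{\ell+2\sigma}$, and let the seeds have $\sigma+2\lceil\log(NK)\rceil$ bits. Suppose efficient distinguishers have advantage at most $\gamma$ against the PRG. Then the protocol of Sec. 4.2 is $N$-tolerant with error $2^{-\sigma}+N\gamma$. It is computationally $N(2^{-\sigma}+\gamma)$-private with exposure $k/D$.*

**Theorem 2.** *Let $\xi=Nzq\,e^{-\ell/q}$. The protocol of Sec. 4.3 is $N$-tolerant with error $N^2q^{-z}+\xi$. It is $\big(\xi+N(27/32)^{\ell/2}\big)$-private with exposure $k/D$.*

*In particular, fix an integer $a\ge1$ and $0<p\le1/4$, and let $N\le\ell^a$. For large $\ell$ we obtain error $\ell^{-a}$, privacy $2^{-\Omega(\sqrt\ell)}$ and exposure $p$ with $T\le C\ell$ steps, where $C$ depends only on $a$ and $p$, and*
$$C=\frac{1+o(1)}{p\log(1/p)}\qquad\text{as }p\to0 .$$

**Intuition.** Before its commit, a client has sent nothing that depends on its summand. After the final erasure, it looks as if it had never kept a log. Only the $k$ steps in between are dangerous, and the random wait makes them hard to hit.

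### 5.2 The Simulator

Let $\tau_i$ be the step of the commit message in the list of client $i$. We call $i$ excluded if $c_i<\tau_i$, exposed if $\tau_i\le c_i<\tau_i+k$, and counted otherwise. The step $\tau_i$ depends only on the wait, is uniform on $D$ consecutive values, and satisfies $\tau_i+k\le T$. Condition 1 of Def. 1 therefore holds with $p=k/D$.

The simulator samples waits conditioned on the partition. It gives exposed clients their true summands, gives the counted sum to one counted client if there is one, and gives 0 to all others. It then runs the clients, with one change for the counted ones. Their register and dial messages are replaced by the fixed multiset left after erasure, and their seeds (in Sec. 4.3, their tags) are sampled independently and uniformly. We call such clients *idealized*.

The summands of excluded clients do not affect the view. The true counted summands can be turned into the simulator's by at most $N-1$ *transfers*, each of which moves some $\Delta\in G$ from one counted client to another. We bound the effect of a transfer with the following lemma, proved in Appendix A.

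**Lemma 1** (cf. [18]). *Let $g=(g_j)_{j\in J}$ be finitely many independent uniform elements of $G$. Let $Z$ be drawn uniformly, and independently of $g$, from a family of $W$ distinct subsets of $J$, and put $r=\sum_{j\in Z}g_j$. For every $\Delta\in G$, the statistical distance between $(g,r)$ and $(g,r+\Delta)$ is at most $\sqrt{2^\ell/W}$.*

For a transfer between $i$ and $i'$, we condition on the coins of all other clients and on the multiset of the seeds of $i$ and $i'$. Then $r_i+r_{i'}$ is a function of the public randomness. So the view is a function of the public randomness and $s_i+r_i$, and this function is the same before and after the transfer. By Lemma 1 the view changes by at most $\sqrt{2^\ell/W}$, where $W$ is the number of equally likely sets of noise vectors for client $i$.

### 5.3 Proof of Theorem 1

*Correctness.* Among $NK$ uniform seeds, a collision has probability at most $2^{-\sigma}$. Collisions can be tested efficiently, so for pseudorandom seeds the probability is at most $2^{-\sigma}+N\gamma$.

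Assume there is no collision. A client outside $S$ has not begun to erase. Either its register is unwritten and it has sent no seed, or its register is readable and the server deletes exactly the seeds it has sent. What remains are the complete seed sets of the clients in $S$.

*Privacy.* The register messages of a counted client do not depend on its key, so the key is used only as input to the PRG. Idealizing the counted clients one at a time therefore costs at most $N\gamma$.

Their seeds are now distinct except with probability $2^{-\sigma}$. Given this, and given the $2K$ seeds of $i$ and $i'$, the seeds of $i$ form a uniform $K$-subset. Hence $W=\binom{2K}K$, and each transfer costs at most $2^{-\sigma}$. The total is at most $N\gamma+2^{-\sigma}+(N-1)2^{-\sigma}$. ∎

### 5.4 Proof of Theorem 2

By the Chernoff bound, a given residue occurs more than $B$ times among $K$ uniform increments with probability at most $e^{-K/(3q)}=e^{-\ell/q}$. The tags of all clients are therefore jointly within distance $\xi$ of independent uniform tags.

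*Correctness.* The output is correct if every $\rho_i$ is. The server can misjudge $\rho_i$ only if the seed in doubt was not sent and another client has the same tag at the same position. That position is determined by $c_i$. A union bound over pairs of clients gives error at most $N^2q^{-z}+\xi$.

*Privacy.* Idealizing the counted clients costs at most $\xi$. For a transfer, the multiset of the seeds of $i$ and $i'$ consists of the unordered pairs
$$\{(\nu_{ij},u_{ij}),\ (\nu_{i'j},u_{i'j})\},\qquad j=1,\dots,K.$$
Let $F$ be the set of positions where the two bits differ. Given the pairs, the bits $(u_{ij})_{j\in F}$ are independent and uniform, and the other bits are fixed. So $W=2^{|F|}$.

Since $|F|$ is binomial with parameters $3\ell$ and $1/2$, a transfer costs at most
$$\mathbb E\sqrt{2^{\ell-|F|}}\le\sqrt{2^\ell(3/4)^{3\ell}}=(27/32)^{\ell/2}.$$

*Parameters.* Take $z=6a+2$. Then $N^2q^{-z}\le\ell^{-a-1}$ and $\xi=2^{-\Omega(\sqrt\ell)}$. Put $\alpha=1/(p\log(1/p))\ge2$ and
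$$k=\lceil\ell/\log\alpha\rceil,\qquad n=\lceil\alpha k\rceil,\qquad D=\lceil k/p\rceil.$$
Then $\binom nk\ge\alpha^k\ge2^\ell$ and $k/D\le p$. For large $\ell$,
$$\frac T\ell\le10+7z+\alpha\,\frac{1+\log(1/p)}{\log\alpha}.$$
The right-hand side is $(1+o(1))\alpha$ as $p\to0$. ∎

## 6 Optimality

### 6.1 Overview

Logged S5 sometimes exposes a dropout, and it relies on a single batch. The next two theorems show that both features are forced. They apply to every protocol in the model of Sec. 3.

**Theorem 3.** *For any period, let a $T$-step protocol be 1-tolerant with error $\delta$ and $\varepsilon$-private with exposure $p$. Then for every integer $M\ge1$,*
$$p+\delta+\varepsilon+(2eM)^{\lceil T/M\rceil}\,2^{-\ell}\ \ge\ \frac{1-\delta-2^{-\ell}}{M}.$$

Fix $0<p<1$ and let $M$ be the largest integer with $1/M>p$. If $\delta,\varepsilon\to0$ as $\ell\to\infty$, the last term on the left must stay bounded away from 0. Hence $T\ge(1-o(1))\,\ell M/\log(2eM)$. As $p\to0$, this matches Thm. 2 including the leading constant.

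**Theorem 4.** *Let the period be $w$, and put $\beta=\log\binom{2w}w$. Let $1\le t<N$, and let $b\ge1$ be an integer.*

1. *If a protocol with $T\le(t+1)bw$ steps is $t$-tolerant with error $\delta$ and $\varepsilon$-private with any exposure, then*
$$1-\delta\le(t+1)\big(\varepsilon+2^{b\beta-\ell}\big).$$
2. *There is a protocol with $T=(t+1)(b+1)w$ steps, consisting of $t+1$ runs of S5, that is $t$-tolerant with error 0. It is $N(t+1)2^{(\ell-b\beta)/2}$-private with exposure 1.*

Suppose $\delta\le1/4$ and $\varepsilon\le1/(4t+4)$. Part 1, with $b=\lceil T/((t+1)w)\rceil$, gives $b\beta\ge\ell-\log(2t+2)$. Part 2 needs only $b\beta\ge\ell+2\log(N(t+1)/\varepsilon)$. So if $w$ and $\log(N/\varepsilon)$ are $o(\ell)$, the optimal number of steps is
$$(1+o(1))\,(t+1)\,\ell\,\frac w\beta .$$
The ratio $w/\beta$ equals 1 for $w=1$ and tends to $1/2$ as $w$ grows.

For polynomial $N$, the change between the two regimes happens at $w=\Theta(\ell)$. If $w\le\ell/3$, part 1 with $b=\lfloor\ell/(3w)\rfloor$ forces $T>(t+1)\ell/6$ for large $\ell$. If $w\ge C\ell$, the protocol of Thm. 2 fits into one batch.

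**Intuition.** The attacks below use the protocol's own recovery procedure. The server deletes messages to fake dropouts and decodes what is left. It does not know which messages to delete, so it tries all possibilities and obtains a list of candidates. Privacy forces this list to be long.

**Lemma 2.** *Let $H=\{i,i'\}$, where $i'$ survives, and let $s_i,s_{i'}$ be independent and uniform. If the protocol is $\varepsilon$-private with exposure $p$, then a list of at most $L$ elements computed from the view contains $s_i$ with probability at most $p+\varepsilon+L2^{-\ell}$. The term $p$ can be omitted if $i$ also survives.*

*Proof.* Replace the view by the simulator's output, at a cost of $\varepsilon$. Unless $i$ is exposed, the simulator receives only the partition and one of $s_{i'}$ and $s_i+s_{i'}$. This input is independent of $s_i$. ∎

### 6.2 Proof of Theorem 3

Let $s_1,s_2$ be independent and uniform, and let all other summands be 0. All clients except client 2 survive. Put $k=\lceil T/M\rceil$. For $j=0,\dots,M$, let *execution $j$* be the one in which client 2 stops after step $\min\{T,jk\}$. All executions use the same summands and coins.

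Let $\pi_j$ be the probability that execution $j$ has a correct output with $2\in S$. Then $\pi_M\ge1-\delta$. Also $\pi_0\le2^{-\ell}$, because in execution 0 the value $y-s_1$ is independent of $s_2$. So for some $j\ge1$,
$$\pi_j-\pi_{j-1}\ge(1-\delta-2^{-\ell})/M .$$

We attack execution $j$ with $H=\{1,2\}$. The attacker runs the other clients and the server, and obtains a value $y$. For every way of deleting at most $k$ of the at most $2T$ honest messages, it reruns the server with the same coins, obtains $y'$, and lists $y-y'$. The list has at most $(2eT/k)^k\le(2eM)^k$ elements.

One of the deletions produces execution $j-1$. So the list contains $s_2$ whenever both executions are correct, with $2\in S$ in execution $j$ and $2\notin S$ in execution $j-1$. This has probability at least $\pi_j-\pi_{j-1}-\delta$. Lemma 2 completes the proof. ∎

For $M=T$ the attack deletes at most one message and is efficient. This case of the inequality therefore also holds for computational privacy. If $T$ is polynomial in $\ell$, no cryptographic assumption can make $p$, $\delta$ and $\varepsilon$ all negligible.

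### 6.3 Proof of Theorem 4

*Part 1.* Put $\theta_j=\min\{T,(t+2-j)bw\}$ for $j=1,\dots,t+2$. Thus $\theta_1=T$ and $\theta_{t+2}=0$. Every $\theta_j$ is a batch boundary, and consecutive values are at most $b$ batches apart.

Consider the *staircase experiment*. All summands are independent and uniform, client $j$ stops after step $\theta_j$ for $j\le t+1$, and all other clients survive. There are at most $t$ dropouts.

For $j\le t$, let $A_j$ be the event that the output is correct, $j\in S$ and $j+1\notin S$. Let $A_{t+1}$ be the event that the output is correct and $t+1\in S$. A correct output has $1\in S$, so it lies in one of these events. Hence
$$\sum_{j=1}^{t+1}\Pr(A_j)\ge1-\delta .$$
It remains to show that $\Pr(A_j)\le\varepsilon+2^{b\beta-\ell}$ for each $j$.

Let $j\le t$. We attack an execution *without dropouts*, with $H=\{j,j+1\}$ and uniform summands. The attacker keeps the honest batches up to step $\theta_{j+1}$ and discards those after step $\theta_j$. In each batch in between, it guesses which messages belong to client $j$ and keeps only those.

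Pad such a batch with blanks to $2w$ entries. The messages of client $j$, padded to $w$ entries, form a $w$-subset of them. So there are at most $2^{b\beta}$ guesses in all.

The attacker simulates all other clients as in the staircase experiment, with summands that it samples itself. For each guess it runs the server, obtains $(S,y)$, and lists $y$ minus the summands of the simulated clients in $S$. For the right guess, the summands and the server's input have exactly the distribution of the staircase experiment. On $A_j$ the listed value is $s_j$. Lemma 2 gives the claimed bound.

For $j=t+1$, take $H=\{t+1,1\}$. The attacker guesses the messages of client $t+1$ in the at most $b$ batches up to step $\theta_{t+1}$, and discards all other honest messages. It simulates every other client, including a fresh copy of client 1. The rest of the argument is unchanged.

*Part 2.* Each run occupies $b+1$ batches. A client sends $bw$ fresh uniform noise vectors in the first $b$ batches, and its commit message in the last.

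Call a run *clean* if the number of noise vectors is $bw$ times the number of commits. This happens exactly when every client that began the run has committed in it, and the run then yields a correct output. A dropout spoils at most one run, so some run is clean.

For privacy, count the survivors and expose the dropouts. The simulator runs the protocol with summands assigned as in Sec. 5.2. Consider a transfer between survivors $i$ and $i'$ within one run. List their $2w$ vectors in each noise batch in uniformly random order. The listed vectors are independent and uniform. The set of positions belonging to $i$ is independent of them and uniform among $2^{b\beta}$ sets. By Lemma 1 the transfer costs at most $2^{(\ell-b\beta)/2}$. The runs use independent coins, so we may add this up over at most $N-1$ transfers in each of the $t+1$ runs. ∎

**Low-latency networks.** Part 1 extends to networks that delay each message by at most $w$ steps and reveal arrival times, provided the delays are independent of the contents and independent between clients. Space the $\theta_j$ at most $\lceil T/(t+1)\rceil$ apart. The attacker only has to guess which of the honest messages arriving in $(\theta_{j+1},\theta_j+w]$ to keep. There are at most $2\lceil T/(t+1)\rceil+4w$ of them, and the inequality holds with this number in place of $b\beta$.

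## 7 Limitations

Logged S5 must not be run over a low-latency network such as Tor, since the server would read the logs before they are erased.

We assume that the mixnet delivers what it is handed, and that dropout times are independent of the coins. We do not address corrupted clients that spoil the sum. The lower bounds count steps, so for protocols with blanks they bound the duration and not the number of messages.

The constant overhead in Thm. 2 comes with an inverse-polynomial correctness error. A smaller error needs more dials. We have not determined the best constant when $p$ is not small, nor whether the dependence on $N$ is necessary.

## 8 Conclusion

The cost of dropouts in one-round summation is set by the mixnet. When messages are released quickly, $t$ dropouts cost a factor $t+1$ and restarting is optimal. When they are released together, clients can erase their logs, and polynomially many dropouts cost a constant factor, or a few extra messages given a PRG. In both cases the client that drops out bears some risk, and with a single batch Logged S5 reduces that risk at the optimal rate.

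## A Proof of Lemma 1

Two distinct subsets of $J$ differ in some index. Their sums therefore agree with probability exactly $2^{-\ell}$ over $g$. Let $P_g$ be the law of $r$ given $g$, and let $U$ be the uniform law on $G$. Then
$$\mathbb E_g\|P_g-U\|_2^2=\mathbb E_g\|P_g\|_2^2-2^{-\ell}\le1/W .$$
By Cauchy–Schwarz, $\mathbb E_g\,\tfrac12\|P_g-U\|_1\le\tfrac12\sqrt{2^\ell/W}$. Since $U$ is translation invariant, the same bound holds for $r+\Delta$. The triangle inequality gives the claim. ∎
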